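\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cF{\mathcal{F}}

\title{Gaussian Rank Verification with Unequal Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing tests for the ranks of independent Gaussians give each direction of a pairwise comparison half of the level $\alpha$. When the variances are unequal, no symmetry dictates this choice. We show that, for known variances and $\alpha\le 1/4$, every pair may divide $\alpha$ between its two directions in any prespecified way. The winner, the ordered top ranks and the top-$K$ set can each still be verified with no multiple testing correction. For the winner, these tests form a complete class among nonrandomized monotone tests based on differences. With three or more populations and unequal variances, the equal division is not maximin, except at isolated separations. We also determine exactly which covariance matrices permit every division. For ordered ranks, they are those under which differences behave as if the data were independent.
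\end{abstract}

\section{Introduction}

An analyst comparing two treatments need not be equally interested in the two possible conclusions. She may test one direction at level $0.04$ and the other at level $0.01$, and her chance of a false conclusion is still at most $0.05$ \citep{braver}. This paper asks whether that freedom survives when there are many treatments and the data decide which comparisons matter.

Formally, let $X_j\sim\cN(\mu_j,\sigma_j^2)$, $j=1,\dots,d$, be independent, with known $\sigma_j>0$. Following \citet{HF}, we call the population with the largest observation the ``winner.'' A population is the ``best'' if its mean strictly exceeds all others. Verifying a winner that is not the best is a type I error, also when its mean is tied for first place. Write
$$s_{ij}^2=\Var(X_i-X_j),\qquad Z_{ij}=\frac{X_i-X_j}{s_{ij}}.$$

For equal variances, \citet{gutmann} showed that the winner may be verified when it exceeds the runner-up in a one-sided test at level $\alpha/2$. \citet{HF} carried this over to a class of exponential families and to lower ranks. \citet{GFH} treated unequal variances, with procedures for the winner, the ordered top ranks and the top-$K$ set. \citet{sood25} allowed any known covariance. He also showed that for independent data, the test of \citet{GFH} verifies $i$ exactly when every $Z_{ij}$ is significant at one-sided level $\alpha/2$. \citet{bofinger} and \citet[Section 4.1]{sood24} use larger levels in equal-variance problems, but do not count ties as errors.

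The equal division of $\alpha$ is natural when the populations are interchangeable. In the model of \citet{GFH} they are not: a precise population and a noisy one can have very different chances of being verified with the same lead. We therefore define a \emph{split} of $\alpha$ to be any array, fixed before seeing the data, with
\begin{equation}\label{eq:split}
\alpha_{ij}\ge0,\qquad \alpha_{ij}+\alpha_{ji}\le\alpha\qquad(i\ne j).
\end{equation}
With $\Psi=1-\Phi$ the standard normal tail function, we say that
$$i\text{ \emph{beats} }j\quad\text{if}\quad Z_{ij}>c_{ij}:=\Psi^{-1}(\alpha_{ij}),$$
where $\Psi^{-1}(0)=\infty$. No consistency between pairs is required. A split may favor $1$ over $2$, $2$ over $3$, and $3$ over $1$.

May a population that beats all the others be declared the best? The results above bound the error of this test by $2\max\alpha_{ij}$, which can be as large as $2\alpha$. Their proofs condition on the identity of the winner, and unequal splits really do violate the conditional guarantee. To see this, suppose all levels are positive, $\mu_1=\mu_2$, and the other means are very low. Given that $1$ wins, it is then verified with probability close to $2\alpha_{12}$.

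We show that the type I error rate is nevertheless at most $\alpha$, for every split and every $\alpha\le1/4$. Section \ref{sec:winner} proves this, and shows that every valid monotone test based on differences is dominated by a split test. Section \ref{sec:topK} proves validity for ordered ranks and top-$K$ sets. Unlike the equal split, a general split is sensitive to correlation. Section \ref{sec:corr} finds all covariances under which every split is valid, and the exact worst-case error otherwise. Section \ref{sec:power} studies power.

Throughout, $0<\alpha\le1/4$. We write $z_1=\Psi^{-1}(\alpha)$ and $z_2=\Psi^{-1}(\alpha/2)$ for the one-sided and two-sided critical values. Note that $c_{ij}\ge z_1>0$.

\section{Verifying the Winner}\label{sec:winner}

We first state and prove the validity of split tests, and then turn to the converse.

\subsection{Theorem Statement}

\begin{theorem}\label{thm:winner}
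Let $X_j\sim\cN(\mu_j,\sigma_j^2)$ be independent with known variances, and fix any split of $\alpha\le1/4$. Verify the winner if it beats every other population. For every $d$ and $\mu$, the probability of a false verification is at most $\alpha$.
\end{theorem}

To obtain a p-value, choose shares $w_{ij}>0$ with $w_{ij}+w_{ji}=1$. If $i$ wins, report
\begin{equation}\label{eq:pval}
p=\max_{j\ne i}\frac{\Psi(Z_{ij})}{w_{ij}}.
\end{equation}
Verifying when $p<\alpha$ is valid at each $\alpha\le1/4$. Shares $w_{ij}=1/2$ give the p-value of \citet{GFH}. Prior weights $w_i>0$ on the populations can enter through $w_{ij}=w_i/(w_i+w_j)$, so that each weight is normalized against one rival at a time.

\subsection{Proof of Theorem \ref{thm:winner}}

We enlarge each error event to at least $1/\alpha$ times its probability, while keeping the enlarged events disjoint. The enlargements depend on the unknown means.

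The argument will be reused, so we allow $X\sim\cN(\mu,\Sigma)$ with $\Sigma$ known and positive definite. Call $\Sigma$ \emph{non-obtuse} if
\begin{equation}\label{eq:nonobtuse}
\Cov(X_i-X_j,\,X_i-X_k)\ge0\quad\text{for all distinct }i,j,k.
\end{equation}
Equivalently, no triangle with side lengths $s_{ij},s_{ik},s_{jk}$ is obtuse. Independent data satisfy \eqref{eq:nonobtuse}, since the covariance equals $\sigma_i^2$.

Call a split \emph{full} if $\alpha_{ij}>0$ and $\alpha_{ij}+\alpha_{ji}=\alpha$ for all $i\neq j$. Then $z_1<c_{ij}<\infty$. It is enough to prove our upper bounds for full splits. Raising a level only enlarges the error events, and a split with equality in \eqref{eq:split} is a limit of full splits, so Fatou's lemma applies.

For $u>z_1$, define the \emph{margin} $m(u)>0$ by
$$\Psi\big(u-m(u)\big)=\Psi(u)/\alpha.$$

\begin{lemma}\label{lem:margin}
The following hold.
\begin{enumerate}[label=(\roman*)]
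\item The function $m$ is strictly decreasing, and $m(z_2)=z_2$.
\item If $u,v>z_1$ and $\Psi(u)+\Psi(v)\le\alpha$, then $u+v\ge2z_2$ and $u+v\ge m(u)+m(v)$.
\item $z_2\le\frac74z_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The normal hazard rate $h=-\Psi'/\Psi$ is positive and strictly increasing, and $\int_{u-m(u)}^u h=\log(1/\alpha)$. Together with $\Psi(0)=1/2$, this gives (i).

The first inequality in (ii) follows from the convexity of $\Psi$ on $[0,\infty)$. For the second, $\Psi(u-m(u))+\Psi(v-m(v))\le1$, so the two arguments have a nonnegative sum.

For (iii), the ratio $\Psi(7t/4)/\Psi(t)$ decreases in $t\ge0$, because $h$ is increasing. Since $\Psi(2/3)>1/4$ and $\Psi(7/6)<1/8$, we have $z_1>2/3$, and the ratio at $z_1$ is below $1/2$.
\end{proof}

A \emph{claim} $C$ is a set of ordered pairs, read as the assertion that $\mu_i>\mu_j$ for all $(i,j)\in C$. A pair $(i,j)$ is \emph{false} if $\mu_i\le\mu_j$, and a claim is false if it contains a false pair. Let $V_C$ be the event that $i$ beats $j$ for all $(i,j)\in C$.

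\begin{lemma}\label{lem:main}
Let $\Sigma$ be non-obtuse, and let $\cF$ be a family of false claims. Suppose that for all distinct $C,C'\in\cF$ and every false pair $(a,b)\in C$, there is a pair $(i,j)\in C$ with $(j,i)\in C'$ for which at least one of the following holds:
\begin{enumerate}[label=(H\arabic*),leftmargin=4em]
\item $\mu_i\le\mu_j$;
\item $\Cov(Z_{ij},Z_{ab})\le0$;
\item $(a,b)\in C'$;
\item either $i=a$ and $(j,b)\in C'$, or $j=b$ and $(a,i)\in C'$.
\end{enumerate}
Then $\sum_{C\in\cF}\P(V_C)\le\alpha$ for every split of $\alpha\le1/4$.
\end{lemma}

\begin{proof}
Assume the split is full. Write $X=\mu+\Sigma^{1/2}g$ with $g$ standard normal, and regard events as subsets of $g$-space. Then
$$Z_{ij}=\delta_{ij}+\langle n_{ij},g\rangle,\qquad \delta_{ij}=(\mu_i-\mu_j)/s_{ij},$$
for unit vectors $n_{ij}=-n_{ji}$. With $u_{ij}=c_{ij}-\delta_{ij}$, the event $V_C$ is the open polyhedron
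$$V_C=\{g:\langle n_{ij},g\rangle>u_{ij}\text{ for all }(i,j)\in C\}.$$
Lemma \ref{lem:margin}(ii) gives
\begin{equation}\label{eq:width}
u_{ij}+u_{ji}=c_{ij}+c_{ji}\ge2z_2.
\end{equation}
Any two claims in $\cF$ order some pair in opposite ways, so their polyhedra are at distance at least $2z_2$.

\medskip\noindent\emph{Step 1: Enlargement.}
Suppose $(k,l)\in C$ and $u_{kl}>z_1$. Parametrize each line parallel to $n_{kl}$ by $\langle n_{kl},g\rangle$. If the line meets $V_C$, it does so in an interval $(\theta,\theta')$ with $u_{kl}\le\theta<\theta'\le\infty$. Replace this interval by $(\theta-m(\theta),\theta')$. We call the union $W_C$ of the new intervals the \emph{enlargement of $V_C$ along $(k,l)$}. On each line,
$$\Psi(\theta)-\Psi(\theta')\le\alpha\big[\Psi(\theta-m(\theta))-\Psi(\theta')\big].$$
Integrating over lines gives $\P(V_C)\le\alpha\P(W_C)$. Moreover, each point of $W_C$ has the form
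\begin{equation}\label{eq:move}
v-t\,n_{kl},\qquad v\in V_C,\quad 0\le t<m(\theta)\le m(u_{kl}).
\end{equation}
The lemma follows if we can choose enlargements that are pairwise disjoint.

\medskip\noindent\emph{Step 2: Choice of directions.}
Suppose first that every claim in $\cF$ contains a pair with $u_{kl}\ge z_2$, and enlarge each along such a pair. By \eqref{eq:move}, points move by less than $m(z_2)=z_2$, so the enlargements are disjoint.

Otherwise, fix $C\in\cF$ with $u_{kl}<z_2$ for all $(k,l)\in C$. Among its false pairs, let $(a,b)$ maximize $u_{ab}$. Since $u_{ab}\ge c_{ab}>z_1$, we may enlarge $V_C$ along $(a,b)$. This can move points by much more than $z_2$.

For each other $C'\in\cF$, take the pair $(i,j)$ supplied by the hypothesis for $C$, $C'$ and $(a,b)$. By \eqref{eq:width}, $u_{ji}>z_2$. Enlarge $V_{C'}$ along $(j,i)$. These enlargements move points by less than $z_2$, so they are disjoint from one another. It remains to show that none of them meets $W_C$.

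\medskip\noindent\emph{Step 3: Consequences of an overlap.}
Suppose $g\in W_C\cap W_{C'}$. Let $\theta$ be the lower endpoint of $V_C$ on the line through $g$ parallel to $n_{ab}$, and put $\rho=\langle n_{ij},n_{ab}\rangle=\Cov(Z_{ij},Z_{ab})$. By \eqref{eq:move},
\begin{equation}\label{eq:overlap}
g=v-t\,n_{ab}=v'+t'n_{ij},
\end{equation}
where $v\in V_C$, $v'\in V_{C'}$, $0\le t<m(\theta)$ and $0\le t'<m(u_{ji})<z_2$. Hence
$$u_{ij}+u_{ji}<\langle n_{ij},v-v'\rangle=\rho t+t'.$$
In view of \eqref{eq:width}, this forces $\rho>0$, which excludes (H2). It also gives
\begin{equation}\label{eq:toolong}
u_{ij}+u_{ji}<m(\theta)+m(u_{ji}).
\end{equation}

Suppose (H1) holds. Then $c_{ij}\le u_{ij}<u_{ji}\le c_{ji}$. The inner and outer pairs have the same sum, so convexity gives $\Psi(u_{ij})+\Psi(u_{ji})\le\alpha$. The choice of $(a,b)$ gives $\theta\ge u_{ab}\ge u_{ij}$, so $m(\theta)\le m(u_{ij})$. Now \eqref{eq:toolong} contradicts Lemma \ref{lem:margin}(ii).

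Thus $\mu_i>\mu_j$, and so $u_{ji}>c_{ji}$. By Lemma \ref{lem:margin} and \eqref{eq:toolong},
$$m(c_{ij})+m(c_{ji})\le c_{ij}+c_{ji}<m(\theta)+m(c_{ji}).$$
Since $m$ is decreasing,
\begin{equation}\label{eq:small}
\theta<c_{ij}.
\end{equation}

\medskip\noindent\emph{Step 4: The remaining cases contradict \eqref{eq:small}.}
The pair $(a,b)$ is false and $(i,j)$ is not, so they differ and $0<\rho<1$. Define
$$\tau=\sqrt{1-\rho^2},\qquad Y=\frac{\rho Z_{ab}-Z_{ij}}{\tau}.$$
The variable $Y$ has unit variance and is uncorrelated with $Z_{ab}$. As a function of $g$, it is constant in direction $n_{ab}$ and has slope $-\tau$ in direction $n_{ij}$.

We first show that $Y>z_1$ on $V_{C'}$. Under (H3) this is immediate, because $Z_{ab}$ and $Z_{ji}$ both exceed $z_1$ there. Under (H4), let $(k,l)\in C'$ be $(j,b)$ or $(a,i)$, respectively. In either case $X_k-X_l=(X_a-X_b)-(X_i-X_j)$, so
$$Z_{kl}=\rho'Z_{ab}+\tau'Y,\qquad \tau'=\tau s_{ij}/s_{kl}>0,\qquad (\rho')^2+(\tau')^2=1.$$
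Here $\rho'=\Cov(Z_{kl},Z_{ab})$, which is nonnegative by \eqref{eq:nonobtuse}. Since $Z_{ji}=-\rho Z_{ab}+\tau Y$, on $V_{C'}$ we have
$$(\rho'\tau+\rho\tau')\,Y=\rho'Z_{ji}+\rho Z_{kl}>(\rho'+\rho)z_1.$$
As $0<\rho'\tau+\rho\tau'\le\rho'+\rho$, this gives $Y>z_1$.

By \eqref{eq:overlap}, it follows that $Y(g)>z_1-\tau z_2$. Let $e$ be the point with parameter $\theta$ on the line through $g$ parallel to $n_{ab}$. It lies in the closure of $V_C$, so $Z_{ij}(e)\ge c_{ij}$. Also $Y(e)=Y(g)$ and $Z_{ab}(e)=\theta+\delta_{ab}\le\theta$. Therefore
$$\rho\theta\ge\rho Z_{ab}(e)=Z_{ij}(e)+\tau Y(e)>c_{ij}+\tau z_1-\tau^2z_2.$$
Subtracting $\rho c_{ij}$ and using $c_{ij}>z_1$, we obtain
\begin{equation}\label{eq:last}
\rho(\theta-c_{ij})>\tau^2\left[\left(\frac1{1+\rho}+\frac1\tau\right)z_1-z_2\right].
\end{equation}
Finally,
$$\frac1{1+\rho}+\frac1\tau\ge\left(1-\rho+\frac{\rho^2}2\right)+\left(1+\frac{\rho^2}2\right)=\frac74+\left(\rho-\frac12\right)^2.$$
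By Lemma \ref{lem:margin}(iii), the right side of \eqref{eq:last} is nonnegative. This contradicts \eqref{eq:small}.
\end{proof}

To prove Theorem \ref{thm:winner}, let $\cF$ consist of the claims $C_a=\{(a,k):k\ne a\}$ for which $a$ is not the best. Take distinct $C_a,C_j\in\cF$ and a false pair $(a,b)$. We have $(a,j)\in C_a$ and $(j,a)\in C_j$. If $j=b$, then (H1) holds. Otherwise $(j,b)\in C_j$, and (H4) holds. Lemma \ref{lem:main} now bounds the error by $\alpha$. \hfill$\square$

\paragraph{Commentary.}
Restricting a Gaussian polyhedron to lines is the device behind the polyhedral lemma \citep{lee}. Step 1 and the first case of Step 2 are a geometric form of the argument of \citet{sood25}, and they suffice for the equal split. The new work concerns the claim $C$ whose enlargement may extend more than halfway to its neighbors. The restriction $\alpha\le1/4$, as opposed to $\alpha<1/2$, is needed only to bound \eqref{eq:last}.

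\subsection{A Complete Class}

A nonrandomized test of the winner consists of disjoint Borel sets $R_1,\dots,R_d\subset\R^d$, with $i$ verified when $X\in R_i$. It is \emph{valid} if its type I error rate is at most $\alpha$ for all $\mu$. Its \emph{power} is the probability of verifying the best. We call it \emph{monotone} if widening a verified population's leads never withdraws the verification:
$$x\in R_i\ \text{ and }\ x'_i-x'_j\ge x_i-x_j\text{ for all }j\quad\Longrightarrow\quad x'\in R_i.$$
In particular, a monotone test depends only on differences.

\begin{theorem}\label{thm:complete}
In the setting of Theorem \ref{thm:winner}, a monotone test is valid if and only if there is a split with
\begin{equation}\label{eq:contain}
R_i\subset\{Z_{ij}\ge c_{ij}\text{ for all }j\ne i\}\qquad\text{for every }i.
\end{equation}
If a valid monotone test is everywhere at least as powerful as the test of a full split, then the two agree almost surely.
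\end{theorem}

\begin{proof}
Sufficiency of \eqref{eq:contain} follows from Theorem \ref{thm:winner}. For necessity, put $c_{ij}=\inf_{x\in R_i}(x_i-x_j)/s_{ij}$, with $\inf\emptyset=\infty$. Then \eqref{eq:contain} holds, and we must check that $\alpha_{ij}=\Psi(c_{ij})$ is a split.

Let $\mu_i=\mu_j=0$ and send the other means to $-\infty$. Given $c>c_{ij}$, choose $x\in R_i$ with $x_i-x_j<cs_{ij}$. By monotonicity, $X\in R_i$ whenever $Z_{ij}>c$ and $X_i-X_k\ge x_i-x_k$ for all $k\ne i,j$. Hence $\liminf\P(X\in R_i)\ge\alpha_{ij}$, and likewise $\liminf\P(X\in R_j)\ge\alpha_{ji}$. These events are disjoint and both are errors, so $\alpha_{ij}+\alpha_{ji}\le\alpha$.

For the last statement, let the full split have thresholds $c_{ij}$, and let the competitor satisfy \eqref{eq:contain} with thresholds $c'_{ij}$. Take $\mu_i=s_{ij}$, $\mu_j=0$, and the other means tending to $-\infty$. The split test has limiting power $\Psi(c_{ij}-1)$, and the competitor has power at most $\Psi(c'_{ij}-1)$. So $c'_{ij}\le c_{ij}$ for all $i\neq j$, and fullness forces equality. Up to a null set, each $R_i$ then lies inside the corresponding region of the split test. It has at least the same probability when $i$ is the best, so the two regions agree almost surely.
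\end{proof}

The limiting argument is the one used to show that the min test is optimal among monotone tests \citep{lehmann,laska}. It yields one constraint per pair. Theorem \ref{thm:winner} shows that no further constraint arises from three or more populations.

\section{Top-$K$ Methods}\label{sec:topK}

Both top-$K$ procedures of \citet{GFH} also tolerate every split.

\subsection{Ordered Ranking}

\noindent\textbf{Procedure 1.} Move down the observed ranking, verifying each population that beats all those observed below it. Stop at the first failure. Declare that each verified population has a larger mean than every population observed below it.

\begin{corollary}\label{cor:ranks}
For independent Gaussians with known variances and any split of $\alpha\le1/4$, Procedure 1 has family-wise error rate at most $\alpha$.
\end{corollary}

\begin{proof}
A list $\pi=(\pi_1,\dots,\pi_k)$ of distinct indices makes the claim
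$$C_\pi=\big\{(\pi_l,j):l\le k,\ j\notin\{\pi_1,\dots,\pi_l\}\big\}.$$
Let $\cF$ consist of the false claims $C_\pi$ for which every proper prefix of $\pi$ makes a true claim. The procedure errs exactly on $\bigcup_{C\in\cF}V_C$.

Take distinct $C_\pi,C_{\pi'}\in\cF$ and a false pair $(a,b)\in C_\pi$. Then $a=\pi_k$ is the last entry of $\pi$, and $b$ is not in $\pi$. Neither list is a prefix of the other, so they first differ at some position $l\le k$. Put $i=\pi_l$ and $j=\pi'_l$.

If $j=b$, then $(b,a)\in C_{\pi'}$, and the pair $(a,b)$ itself satisfies (H1). If $j\ne b$, we use $(i,j)\in C_\pi$, noting that $(j,i)\in C_{\pi'}$. When $l=k$, we have $i=a$ and $(j,b)\in C_{\pi'}$, which is (H4). When $l<k$, we have $i\notin\{a,b\}$. Then $\Cov(X_i-X_j,X_a-X_b)$ equals $-\sigma_a^2$ if $j=a$ and zero otherwise, which is (H2). Lemma \ref{lem:main} applies.
\end{proof}

To verify the lowest ranks, apply the procedure to $-X$ with the transposed split.

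\subsection{Top-$K$ Set}

\noindent\textbf{Procedure 2.} Fix $1\le K<d$ in advance. If each of the $K$ highest observations beats each of the other $d-K$, declare that the former all have larger means than the latter.

\begin{corollary}\label{cor:set}
Let $\Sigma$ be non-obtuse, as it is for independent data. For any split of $\alpha\le1/4$, Procedure 2 makes a false declaration with probability at most $\alpha$.
\end{corollary}

\begin{proof}
Let $\cF$ consist of the false claims $S\times S^c$ with $|S|=K$. Take two such sets $S\ne S'$, and a false pair with $a\in S$ and $b\notin S$. Choose any $p\in S\setminus S'$ and $q\in S'\setminus S$. The table gives the pair required by Lemma \ref{lem:main} in each case.
$$
\begin{array}{c|c|c}
\text{Case}&(i,j)&\text{Condition}\\\hline
a\notin S',\ b\in S'&(a,b)&\text{(H1)}\\
a\in S',\ b\notin S'&(p,q)&\text{(H3)}\\
a\notin S',\ b\notin S'&(a,q)&\text{(H4)}\\
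a\in S',\ b\in S'&(p,b)&\text{(H4)}
\end{array}
$$
The lemma therefore bounds the error by $\alpha$.
\end{proof}

\section{Correlated Data}\label{sec:corr}

With the equal split, Procedure 2 is valid under every covariance \citep{sood25}. One might therefore suspect that our assumptions on $\Sigma$ come from the method of proof. The next theorem shows that they are necessary.

\begin{theorem}\label{thm:corr}
Let $X\sim\cN(\mu,\Sigma)$ with $\Sigma$ known and positive definite. Fix $d\ge3$, $1\le K<d$ and $\alpha\le1/4$.
\begin{enumerate}[label=(\roman*)]
\item Procedure 2 is valid for every split if and only if $\Sigma$ is non-obtuse.
\item Procedure 1 is valid for every split if and only if there are $v_1,\dots,v_d\ge0$ with $s_{ij}^2=v_i+v_j$ for all $i\ne j$.
\item For either procedure, the supremum of the error rate over $\mu$, $\Sigma$ and splits is
$$\alpha+\Psi(2z_2-z_1).$$
\end{enumerate}
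\end{theorem}

The condition in (ii) is the one-way structure familiar from multiple comparisons \citep{hsu}. It says that the differences have the same law as those of independent Gaussians with variances $v_i$. Freedom to split thus singles out the model of \citet{GFH}, as far as differences can identify it. At $\alpha=0.05$, the supremum in (iii) is about $0.0615$.

\begin{proof}
All counterexamples use the split with $\alpha_{ab}=\alpha$ and $\alpha_{ba}=0$ for one pair, and $\alpha/2$ elsewhere.

An example for the winner among three populations extends to both procedures. For Procedure 1, send the other means to $-\infty$. For Procedure 2 with $K\le d-2$, send $K-1$ of them to $+\infty$ and the rest to $-\infty$. The case $K=d-1$ reduces to $K=1$ on negating $X$ and transposing the split.

\medskip\noindent\emph{Part (i).}
Sufficiency is Corollary \ref{cor:set}. For necessity, suppose $\Cov(X_a-X_b,X_j-X_b)<0$, and consider only $a,b,j$. Set $\mu_a=\mu_b=0$ and $\mu_j=-t<0$, so that every verification is an error. With $D=X_a-X_b$, write
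$$X_j-X_b=-t-\lambda D+E,$$
where $\lambda>0$ and $E\sim\cN(0,\eta^2)$ is independent of $D$. Then $0<\eta<s_{jb}$.

Population $a$ beats $b$ with probability $\alpha$. If it does so but fails to beat $j$, then $D>0$ and $(1+\lambda)D+t-E\le z_2s_{aj}$, so $E\ge t-z_2s_{aj}$.

Population $j$ is verified whenever $X_j-X_b>M:=z_2\max(s_{aj},s_{jb})$ and $D<0$. Given any such value of $X_j-X_b$, the variable $D$ has negative mean, so it is negative with probability at least $1/2$. The error rate is therefore at least
$$\alpha-\Psi\left(\frac{t-z_2s_{aj}}{\eta}\right)+\frac12\Psi\left(\frac{t+M}{s_{jb}}\right).$$
Since $\eta<s_{jb}$, this exceeds $\alpha$ for large $t$.

\medskip\noindent\emph{Part (ii).}
The numbers $s_{ij}^2$ determine all covariances between differences. If $s_{ij}^2=v_i+v_j$, then $\Sigma$ is non-obtuse, and the proof of Corollary \ref{cor:ranks} applies with $v_a$ in place of $\sigma_a^2$.

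Conversely, suppose every split is valid. The example in part (i) shows that $\Sigma$ is non-obtuse. Suppose that $\rho=\Cov(Z_{ij},Z_{ab})\ne0$ for four distinct indices. Exchanging $a$ and $b$ if needed, we may take $0<\rho<1$. For $t>0$, set
$$\mu_i=T+ts_{ij},\qquad\mu_j=T,\qquad\mu_a=\mu_b=0,$$
with all other means equal to $-T$. Outside an event whose probability vanishes as $T\to\infty$, Procedure 1 errs at the first rank if $Z_{ji}>z_2$, and at the third rank if $Z_{ij}>z_2$ and $Z_{ab}>z_1$. Its limiting error rate is thus at least
$$\Psi(t+z_2)+\alpha-\P(Z_{ij}\le z_2,\ Z_{ab}>z_1)\ \ge\ \alpha+\Psi(t+z_2)-\Psi\left(\frac{t-z_2}{\sqrt{1-\rho^2}}\right).$$
The inequality uses $Z_{ij}-\rho Z_{ab}\sim\cN(t,1-\rho^2)$. The right side exceeds $\alpha$ for large $t$, a contradiction.

Hence differences on disjoint pairs are uncorrelated. It follows that $v_i=\Cov(X_i-X_j,X_i-X_k)\ge0$ does not depend on the choice of distinct $j,k\ne i$. Finally,
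$$s_{ij}^2=\Cov(X_i-X_j,X_i-X_k)+\Cov(X_j-X_i,X_j-X_k)=v_i+v_j.$$

\medskip\noindent\emph{Part (iii).}
We use the Gaussian isoperimetric inequality \citep{sudakov,borell}: if a Borel set has standard Gaussian measure $\Psi(q)$, its open $r$-neighborhood has measure at least $\Psi(q-r)$.

Take a full split, and let $\cF$ be the family from Corollary \ref{cor:ranks} or \ref{cor:set}. For any $\Sigma$, the polyhedra $V_C$ are at mutual distance at least $2z_2$ by \eqref{eq:width}. Discard the empty ones and write $\P(V_C)=\Psi(q_C)$. Each claim has a false pair, so $q_C\ge z_1$.

If every $q_C\ge z_2$, the open $z_2$-neighborhoods are disjoint and have probabilities at least $\Psi(q_C-m(q_C))=\P(V_C)/\alpha$. The error rate is then at most $\alpha$. Otherwise some $q=q_C$ lies in $[z_1,z_2)$. All other polyhedra avoid the open $2z_2$-neighborhood of $V_C$, so the error rate is at most $\Psi(q)+\Psi(2z_2-q)$. This expression decreases on $[z_1,z_2]$, which gives the upper bound.

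For sharpness, let $N\sim\cN(0,1)$, $\varepsilon>0$ and $t=(1+\varepsilon)(z_2-z_1)$. Put
$$X_a=\varepsilon N,\qquad X_b=0,\qquad X_j=-N-t.$$
Then $Z_{ab}=N$, $Z_{aj}=N+z_2-z_1$ and $Z_{jb}=-N-t$. So $a$ is verified when $N>z_1$, and $j$ is verified when $-N>z_2+t$. The error rate is $\alpha+\Psi(z_2+t)$, which tends to the stated value as $\varepsilon\to0$. For each $\varepsilon$, adding small independent noise to each coordinate makes $\Sigma$ positive definite and changes the error rate by arbitrarily little.
\end{proof}

\section{Power Study}\label{sec:power}

We return to independent data. Unequal variances give a reason to split unequally, even for an analyst with no preference among the populations.

\subsection{Maximin Splits}

For $\Delta>0$, define the \emph{guaranteed power} of a test as its smallest power over all $\mu$ in which the best leads every other mean by at least $\Delta$. For a split test this is $\min_iP_i$, where $P_i$ is the probability of verifying $i$ when $\mu_i=\Delta$ and all other means are zero.

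\begin{corollary}\label{cor:maximin}
In the setting of Theorem \ref{thm:winner}, maximizing guaranteed power over valid monotone tests reduces to maximizing the concave function $\min_i\log P_i$ of the thresholds over the convex set
$$\{c:\ c_{ij}\ge0,\ \Psi(c_{ij})+\Psi(c_{ji})\le\alpha\text{ for all }i\ne j\}.$$
If $d\ge3$ and the variances are not all equal, the equal split is optimal for at most finitely many $\Delta$ in any bounded interval.
\end{corollary}

\begin{proof}
Theorem \ref{thm:complete} reduces the problem to splits. Each $P_i$ is a Gaussian orthant probability, so it is log-concave in the thresholds \citep{prekopa}. The feasible set is convex because $\Psi$ is convex on $[0,\infty)$.

Now take the equal split. If the $P_i$ are not all equal, let $P_k$ be the largest, and move a small amount from $\alpha_{kj}$ to $\alpha_{jk}$ for each $j\ne k$. Every $P_j$ with $j\neq k$ strictly increases, and $P_k$ stays above the old minimum. So the equal split can be optimal only when all $P_i$ agree.

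Label the populations so that $\sigma_1>\sigma_d$. The difference $P_1-P_d$ is real analytic in $\Delta\in\R$, so it suffices to show that it is nonzero at $\Delta=0$. There, $P_i$ is the probability that $d-1$ standard normal variables, indexed by $j\ne i$, all exceed $z_2$. Their correlations are $r_{ij}r_{ik}$, where $r_{ij}=\sigma_i/s_{ij}$. We have $r_{1j}>r_{dj}$ for $1<j<d$, and $r_{1d}>r_{d1}$. After matching indices, each correlation for $i=1$ therefore strictly exceeds the corresponding one for $i=d$. A nonsingular Gaussian orthant probability has a strictly positive derivative in each correlation \citep{plackett}, so $P_1>P_d$.
\end{proof}

The gain can be large when one precise population competes with many noisy ones. Let $\sigma_1=1/d$, $\sigma_2=\dots=\sigma_d=1$, and $\Delta=\sqrt{2\log d}+\kappa$ with $z_1<\kappa<z_2$. Fix $\beta\in(\Psi(\kappa),\alpha)$. Put $\alpha_{1j}=\beta$ and $\alpha_{j1}=\alpha-\beta$ for $j>1$, and leave the other levels at $\alpha/2$.

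As $d\to\infty$, the maximum of $d$ independent standard normals is $\sqrt{2\log d}+o_p(1)$. When population $1$ has the lead, $\min_jZ_{1j}$ therefore tends to $\kappa$ in probability. When some $i>1$ has the lead, $Z_{i1}$ diverges, and the higher threshold $c_{i1}$ costs nothing in the limit. The limiting powers are
$$
\begin{array}{l|c|c}
&P_1&P_i\ \ (i>1)\\\hline
\text{Equal split}&0&\Phi(\kappa-\sqrt2\,z_2)\\
\text{Unequal split}&1&\Phi(\kappa-\sqrt2\,z_2)
\end{array}
$$
At $\alpha=0.05$ and $\kappa=1.9$, the limiting guaranteed power rises from $0$ to about $0.19$.

\subsection{NHANES Illustration}

\citet{GFH} compare five education groups in the NHANES survey. College graduates report the most sleep, and the p-value for verifying this rank is $0.055$. Suppose an analysis plan had given three quarters of each pair's level to the conclusion that the more educated group sleeps longer. Equation \eqref{eq:pval} would then give about $0.037$, verifying the winner at $\alpha=0.05$. Every other group would have remained eligible for verification. This calculation is only illustrative, since a split must be chosen before the data are seen.

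\section{Discussion}

For independent Gaussians with known variances and $\alpha\le1/4$, rank verification permits the same choice of tails as a two-sample comparison, separately for every pair. The price of an unequal split is the guarantee conditional on the winner. The overall error rate is unchanged, and for the winner no other monotone test does better than the best split.

Three questions remain. First, our proof does not determine the largest $\alpha$ for which Theorem \ref{thm:winner} holds. Second, Theorem \ref{thm:complete} covers only monotone tests based on differences, whereas a prior on the means would suggest splits that also vary with the overall level of the data. Third, we have not treated estimated variances. Even a common unknown scale needs a new argument, because given its estimate, differently split pairs have different total levels.

\end{document}
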